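# Feature Hashing for Sparse Binary Data with Optimal Length and Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary sketches of $d$-dimensional binary vectors with at most $\psi$ ones, on which Jaccard Similarity, Cosine Similarity, Inner Product, and Hamming Distance all keep their exact values. Earlier algorithms need either length quadratic in $\psi$ or a well-spreadness assumption on the data. We give an algorithm that needs no such assumption and preserves each pair at Hamming Distance at most $r$ with probability $1-\delta$. It has length $\psi+O(r^2/\delta)$ and uses $O(\log(r/\delta)+\log\log d)$ random bits. Neither the length in excess of $\psi$ nor the number of random bits depends on $\psi$. For small $\delta$ and large $d$, we prove that both are optimal up to constant factors. A second algorithm, which uses more randomness, has excess length within a factor $2+o(1)$ of the optimum as $\delta\to0$.

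**Keywords:** Feature Hashing, Binary Data, Exact Sketches, Derandomization.

## 1. Introduction

Documents, transactions and user profiles are often stored as binary vectors of very large dimension $d$. These vectors are typically *$\psi$-sparse*: they have at most $\psi$ ones, with $\psi\ll d$. We would like to replace them by binary vectors of a much smaller length $N$ that have the same similarities. Any routine written for the original data can then run on the sketches unchanged. Throughout, we identify a binary vector with its set of non-zero indices.

**Earlier work on exact sketches.** The algorithm BCS (Kulkarni and Pratap, 2016; Pratap et al., 2018a,b) hashes the indices into buckets and stores the parity of each bucket. It is exact when no two non-zero indices collide, which requires order $\psi^2$ buckets.

Pratap et al. (2020) call a vector *well-spread* if its non-zero indices are pairwise $\Omega(d/\psi)$ apart. Their algorithm PivotHash has length $O(\psi\log\psi)$ and uses $O(\psi\log\psi\log d)$ random bits. Their main theorem (Theorem 3 there) states that it preserves all four measures of two well-spread vectors with constant probability.

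**An observation on well-spreadness.** That theorem needs a stronger hypothesis than the one stated. The vectors $\mathbf u=\{1\}$ and $\mathbf v=\{2\}$ are well-spread, but only two of the $d$ possible pivots separate the indices 1 and 2. Their sketches therefore coincide with probability $1-O(\psi\log\psi/d)$. The argument of Pratap et al. (2020) applies when the *union* $\mathbf u\cup\mathbf v$ is well-spread. This leaves open which pairs a short sketch can preserve on arbitrary data.

**Why collisions can be tolerated.** BCS needs quadratic length even when $\mathbf u=\mathbf v$, because a collision inside $\mathbf u$ changes its weight. Our algorithms move colliding indices to other positions, in such a way that adding a 1 to the input always adds exactly one 1 to the sketch. An error then requires an index of $\mathbf u\setminus\mathbf v$ and an index of $\mathbf v\setminus\mathbf u$ to add the same position. The difficulty is to keep this unlikely when almost all positions are occupied and few random bits are available.

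### 1.1. Our Contribution

We need two definitions.

**Definition 1.** *A map $F$ preserves the pair $\mathbf u,\mathbf v$ if $|F(\mathbf u)|=|\mathbf u|$, $|F(\mathbf v)|=|\mathbf v|$ and $\langle F(\mathbf u),F(\mathbf v)\rangle=\langle\mathbf u,\mathbf v\rangle$.*

These three numbers determine all four measures.

**Definition 2.** *A map $F$ on $\psi$-sparse vectors is conservative if $|F(\mathbf u)|=|\mathbf u|$ for all $\mathbf u$, and $\mathbf u\subseteq\mathbf v$ implies $F(\mathbf u)\subseteq F(\mathbf v)$. Its error on a pair is $\Delta(\mathbf u,\mathbf v)=\langle F(\mathbf u),F(\mathbf v)\rangle-\langle\mathbf u,\mathbf v\rangle$.*

Both sketches contain $F(\mathbf u\cap\mathbf v)$, so $\Delta$ is a non-negative integer. The pair is preserved exactly when $\Delta=0$. Our main result concerns the algorithm RotorHash (Subsection 3.1).

**Theorem 3.** *For all $d\ge4$, $\psi\ge1$ and $B\ge2$, RotorHash samples a conservative map of length $N=\psi+O(B)$ from $O(\log B+\log\log d)$ random bits. The map is computable in time polynomial in $\psi$, $B$ and $\log d$, and every pair of $\psi$-sparse vectors satisfies*
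$$\mathbb E\,\Delta(\mathbf u,\mathbf v)\le\frac{|\mathbf u\setminus\mathbf v|\cdot|\mathbf v\setminus\mathbf u|}{B}.\tag{1}$$
*In particular, for $r\ge1$ and $0<\delta\le1/2$, length $\psi+O(r^2/\delta)$ and $O(\log(r/\delta)+\log\log d)$ random bits suffice to preserve each pair at Hamming Distance at most $r$ with probability at least $1-\delta$.*

For constant $\delta$, length $(1+o(1))\psi$ thus handles every distance $r=o(\sqrt\psi)$, and the length improves on BCS for every $r=o(\psi)$. The constant in $O(B)$ is large. The algorithm ProbeHash (Subsection 3.2) makes it small, at the price of one random permutation per index.

**Theorem 4.** *For every $B>0$, ProbeHash is conservative, satisfies (1), and has length $N=\psi+\lceil B+\min(B,\psi)\rceil$.*

The next theorem applies to arbitrary maps, which need not be conservative or efficient. It holds even if only the Inner Product of well-spread vectors is required.

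**Theorem 5.** *Let $1\le k\le\psi$, $0<\delta\le10^{-4}$, and $q=\lfloor d/2\psi\rfloor\ge k\delta^{-3/2}$. Let $F$ be a random map into $\{0,1\}^N$. Suppose that $\Pr[\langle F(\mathbf u),F(\mathbf v)\rangle\ne\langle\mathbf u,\mathbf v\rangle]\le\delta$ for all $\psi$-sparse $\mathbf u,\mathbf v$ at distance at most $2k$, each of which has its non-zero indices more than $d/2\psi$ apart. Then:*

*(a) $N\ge\psi+(1-51\sqrt\delta)\,k^2/\delta$.*

*(b) If $F$ is determined by $\ell$ uniform random bits, then*
$$2^\ell\ge\frac{k}{2\delta}\left\lfloor\frac{\log(q/4k)}{\log(N-\psi+k+1)}\right\rfloor.$$

Part (b) gives $\ell=\Omega(\log(k/\delta)+\log\log d)$ whenever $N-\psi$ is polynomial in $k/\delta$ and $d$ exceeds a sufficiently large power of $\psi/\delta$. In this range both bounds of Theorem 3 are optimal.

By part (a) and Theorem 4, the optimal $N-\psi$ lies between $(1-o(1))k^2/\delta$ and $\lceil2k^2/\delta\rceil$ as $\delta\to0$. It equals $(1+o(1))k^2/\delta$ if also $\psi=o(k^2/\delta)$. The case $k=\psi$ shows that the restriction on the distance is necessary: no map of length $o(\psi^2)$ preserves every pair of well-spread vectors with probability $1-10^{-4}$.

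**Table 1:** Sketches that keep all four measures of a pair exactly, with probability $1-\delta$.

| Algorithm | Pairs covered | Length | Random bits |
|---|---|---|---|
| RotorHash | distance $\le r$, for any $r$ | $\psi+O(r^2/\delta)$ | $O(\log(r/\delta)+\log\log d)$ |
| PivotHash (constant $\delta$) | well-spread union | $O(\psi\log\psi)$ | $O(\psi\log\psi\log d)$ |
| BCS | all | $O(\psi^2/\delta)$ | $O(d\log N)$ |
| BCS with the standard hash of Lemma 7 | all | $O(\psi^2/\delta)$ | $O(\log(\psi/\delta)+\log\log d)$ |

Other earlier results give different guarantees.

- Kulkarni and Pratap (2016) use length $O(r^2)$ for Hamming Distance alone.
- BinSketch (Pratap et al., 2019) recovers the measures approximately, through separate estimators.
- Silwal et al. (2025) prove quadratic lower bounds for linear and smooth embeddings of real sparse vectors. They also give shorter non-linear embeddings of non-negative sparse vectors that approximate $\ell_p$ distances.
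- Berger et al. (2022) embed vectors of weight $\psi$ into $\psi$ coordinates over the alphabet $[d]$, with polylogarithmic distortion.
- The $\Omega(\psi\log\psi)$ one-way communication bound for sparse disjointness (see Sağlam and Tardos, 2013) implies $N\ge\psi^{1+\Omega(1)}$ when all pairs must be preserved, by counting sketches of weight at most $\psi$.

### 1.2. Applicability of our results

**Deduplication of documents.** Near-duplicates are long documents at a small distance, which is where Theorem 3 gains the most. If a corpus has $m$ pairs within distance $r$, a union bound shows that length $\psi+O(mr^2/\delta)$ preserves all of them with probability $1-\delta$.

**Ranking and clustering.** A conservative map never lowers a similarity, so a threshold query on the sketches has no false negatives. It lowers Hamming Distance by exactly $2\Delta$. By (1), the expected relative loss in distance is at most $\psi/B$ for every pair, however far apart.

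## 2. Background

| Notations | |
|---|---|
| $[n]$ | the set $\{1,\dots,n\}$ |
| $A+x$ | the set $A\cup\{x\}$, for $x\notin A$ |
| $\sigma(c)$ | root mean square deviation of the entries of $c$ from their mean |
| $\log$ | logarithm to base 2 |

**Rotors and expanders.** A rotor sends successive tokens along its outgoing edges in cyclic order (Priezzhev et al., 1996). Networks of such devices balance loads (Aspnes et al., 1994), and Herlihy and Tirthapura (2006) initialize them at random. We bound the imbalance by comparison with fractional diffusion, as Rabani et al. (1998) do. We use the following graphs.

**Theorem 6 (Marcus et al., 2015; Cohen, 2016).** *For every $n$ and $D\ge3$, one can deterministically construct in polynomial time a $D$-regular bipartite multigraph, with $n$ vertices on each side, whose biadjacency matrix has norm at most $2\sqrt{D-1}$ on vectors of mean zero.*

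**Almost pairwise independent hashing.** The next lemma is standard and goes back to Wegman and Carter (1981).

**Lemma 7.** *Let $n\ge4$, let $D\ge2$ be a power of two, and let $0<\eta\le1$. With $O(\log(D/\eta)+\log\log n)$ random bits one can sample $g:[n]\to[D]$ such that $\Pr[g(x)=\alpha,\ g(y)=\beta]\le(1+\eta)/D^2$ for all $x\ne y$ and all $\alpha,\beta$.*

**Proof** Let $Q$ be the least power of two with $Q\ge D\lceil\log n\rceil/\eta$. Let $P_x$ be the polynomial over $\mathbb F_Q$ whose coefficients are the bits of $x-1$. Choose $z_0,z_1,z_2\in\mathbb F_Q$ uniformly, and let $g(x)$ be given by the first $\log D$ bits of $z_1P_x(z_0)+z_2$.

We have $P_x(z_0)=P_y(z_0)$ with probability at most $\eta/D$. In that case the event has conditional probability at most $1/D$. Otherwise it has conditional probability $1/D^2$. ∎

**Linear probing (Peterson, 1957).** A key $\xi$ is stored in the first free cell among $h(\xi),h(\xi)+1,\dots$ of a cyclic table with $T$ cells. For a set $K$ of fewer than $T$ keys, let $\mathrm{Occ}(K)$ be the set of occupied cells. A *run* is a maximal interval of occupied cells.

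A cell $z$ is occupied if and only if some interval $I$ ending at $z$ receives at least $|I|$ hash values. Indeed, if $z$ is occupied, let $I$ begin at the start of its run; every key stored in $I$ then hashes into $I$. If $z$ is free, every key that hashes into $I$ is stored in $I\setminus\{z\}$. Hence $\mathrm{Occ}(K)$ does not depend on the order of insertion, and $\mathrm{Occ}$ is conservative.

## 3. Detailed Results

### 3.1. RotorHash Details

The algorithm turns the non-zero indices into tokens and spreads them almost evenly over $M$ buckets. It then writes the loads in unary, as in the usual embedding of $\ell_1$ into Hamming space (Linial et al., 1995). Here $M$ is the least power of two that is at least $CB$, for an absolute constant $C\ge2$ fixed below.

Layer $i$ of the network has $M_i=2^iM$ buckets. Put
$$D_i=2^{6+s_i},\qquad s_1=2,\qquad s_{i+1}=\lfloor3s_i/2\rfloor.$$
Then $D_1=256$, $D_{i+1}\le D_i^{3/2}/8$ and $s_{i+1}\ge4s_i/3$. Let $L$ be the least $i\ge1$ with $D_i\ge M_i$. By minimality, $D_L\le\max(256,M_L^{3/2})$. Since the $s_i$ grow geometrically,
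$$L=O(\log\log M),\qquad\sum_{i=1}^L\log D_i=O(\log M).\tag{2}$$

For $1\le i\le L$, let $G_i$ be a $D_i$-regular bipartite multigraph with $M_i$ vertices on each side. For $i<L$ we take it from Theorem 6. For $i=L$ we take the complete bipartite graph with every edge repeated $D_L/M_L$ times.

The left vertices of $G_i$ are the buckets of layer $i$, and the edges at each of them are numbered modulo $D_i$. The right vertices are grouped into fixed pairs, and each pair is one bucket of layer $i-1$.

We sample the following functions independently:

- $g:[d]\to[M_L]$, from Lemma 7 with $\eta=1$;
- $o_i:[M_i]\to[D_i]$ for $1\le i\le L$, from Lemma 7 with $\eta=2^{-i}$;
- an 8-wise independent uniform function $h$ from $[M]\times[1025M]$ to a cyclic table of $T=4096M$ cells.

**Step 1:** For every $x\in\mathbf u$, put one token into bucket $g(x)$ of layer $L$.

**Step 2:** Do the following for $i=L,\dots,1$. Let $c_i(p)$ be the number of tokens in bucket $p$ of layer $i$. For $j=1,\dots,c_i(p)$, this bucket sends one token to layer $i-1$ along its edge numbered $j+o_i(p)$.

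**Step 3:** Let $c_0$ be the resulting loads of layer 0, and let $\kappa=\lfloor\psi/M\rfloor$. The first part of the sketch has one bit for each $(p,j)\in[M]\times[\kappa]$, which is 1 if $j\le c_0(p)$. The pairs $(p,j)$ with $1\le j\le c_0(p)-\kappa$ are the *overflow keys*. Insert them into the table by linear probing with $h$. The second part of the sketch is the indicator vector of the occupied cells.

The length is $M\kappa+T\le\psi+4096M$. The first lemma shows that Step 3 is well defined.

**Lemma 8.** *For every choice of the hash functions, a $\psi$-sparse vector has at most $1025M$ overflow keys.*

**Proof** An edge leaving bucket $p$ of layer $i$ carries a number of tokens within 1 of $c_i(p)/D_i$. The loads of the right vertices of $G_i$ are therefore $A_ic_i/D_i+e$, where $A_i$ is the biadjacency matrix and $\|e\|_\infty\le D_i$. The function $\sigma$ is a seminorm, and adding entries in pairs at most doubles it. Hence
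$$\sigma(c_{i-1})\le2\big(\lambda_i\,\sigma(c_i)+D_i\big),$$
where $\lambda_L=0$ and $\lambda_i=2/\sqrt{D_i}$ for $i<L$.

We claim that $\sigma(c_{i-1})\le4D_i$. This holds for $i=L$. For $i<L$, downward induction gives $\sigma(c_i)\le4D_{i+1}\le D_i^{3/2}/2$. So $\lambda_i\sigma(c_i)\le D_i$, and the claim follows.

Thus $\sigma(c_0)\le1024$. The mean of $c_0$ is $\bar c=|\mathbf u|/M<\kappa+1$. By Cauchy–Schwarz, the number of overflow keys is at most $\sum_p(|c_0(p)-\bar c|+1)\le1025M$. ∎

**Observation 9.** *Let $|A|<\psi$ and $x\notin A$. Passing from $A$ to $A+x$ raises the load of exactly one bucket $p_i$ in each layer $i$ by one, and changes no other load. Here $p_L=g(x)$, and $p_{i-1}$ is reached from $p_i$ along the edge $c_i(p_i)+1+o_i(p_i)$, where $c_i$ denotes the loads for $A$.*

This follows by downward induction, since the first $c_i(p_i)$ tokens of $p_i$ leave as before. In Step 3, the extra token either sets one new bit in the first part or creates one new overflow key. So RotorHash is conservative.

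We call $(p_L,\dots,p_0)$ the *track* of $(A,x)$. We next show that the tracks of different indices rarely meet, whatever sets they are added to.

**Lemma 10.** *Let $(p_i)$ and $(p'_i)$ be the tracks of $(A,x)$ and $(A',y)$, where $x\ne y$. Then $\Pr[p_0=p_0']\le12/M$.*

**Proof** Let $E_i$ be the event that $p_j\ne p'_j$ for all $j$ with $i<j\le L$. Put $\Gamma_i=2\prod_{j=i+1}^L(1+2^{-j})$, so that $\Gamma_i<6$. We claim that for all buckets $p,p'$ of layer $i$, equal or not,
$$\Pr[E_i,\ p_i=p,\ p'_i=p']\le\Gamma_i/M_i^2.\tag{3}$$
For $i=L$ this is the guarantee on $g$.

Assume (3) for some $i\ge1$. The functions $g,o_L,\dots,o_{i+1}$ determine $E_i$, the buckets $p_i,p'_i$, and the loads of $A$ and $A'$ in layer $i$. The function $o_i$ is independent of them.

Fix two edges of $G_i$ with distinct left endpoints. Once the tracks are at these endpoints, they follow the two edges only if $o_i$ takes two prescribed values there. So the probability that $E_i$ holds and the tracks follow these edges is at most
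$$\frac{\Gamma_i}{M_i^2}\cdot\frac{1+2^{-i}}{D_i^2}.$$
On $E_{i-1}$, the tracks do use edges with distinct left endpoints. Each bucket of layer $i-1$ has $2D_i$ incoming edges. Summing over at most $4D_i^2$ pairs of edges, and using $M_i=2M_{i-1}$, gives (3) for $i-1$.

If the tracks meet, then $E_i$ holds for the largest $i$ with $p_i=p'_i$. By (3), they meet with probability at most $\sum_{i\ge0}6/M_i\le12/M$. ∎

The overflow table has a similar property. We prove it by counting intervals, as Pagh et al. (2009) do.

**Lemma 11.** *Let $K,K'$ be fixed sets of fewer than $T/2$ keys. Let $\xi\notin K$ and $\xi'\notin K'$ be distinct keys. The probability that $\xi$ adds the same cell to $\mathrm{Occ}(K)$ as $\xi'$ adds to $\mathrm{Occ}(K')$ is $O(1/T)$.*

**Proof** Suppose that both add the cell $z$. The arc from $h(\xi)$ to $z$ lies in $\mathrm{Occ}(K+\xi)$, and the arc from $h(\xi')$ to $z$ lies in $\mathrm{Occ}(K'+\xi')$. One arc contains the other. At the cost of a factor 2, assume that the first contains the second.

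Let $I$ be the interval from the start of the run of $\mathrm{Occ}(K+\xi)$ containing $z$ up to $h(\xi')$, and let $m=|I|$. Then $I$ ends at $h(\xi')$ and contains $h(\xi)$. All $m$ keys stored in $I$ hash into $I$, so at least $m-2$ keys of $K\setminus\{\xi'\}$ do.

A fixed interval of length $m$ ends at $h(\xi')$ and contains $h(\xi)$ with probability $m/T^2$. Given these two hash values, the number of keys of $K\setminus\{\xi'\}$ that hash into the interval is a sum of 6-wise independent indicators. Its mean is at most $m/2$, so its sixth central moment is $O(m^3)$. By Markov's inequality it reaches $m-2$ with probability $O(m^{-3})$; for $m<8$ this bound is trivial.

There are $T$ intervals of each length. The total probability is therefore at most $\sum_{m\ge1}T\cdot(m/T^2)\cdot O(m^{-3})=O(1/T)$. ∎

**Proof of Theorem 3.** Let $W=\mathbf u\cap\mathbf v$. Add the indices of $\mathbf u\setminus\mathbf v$ to $W$ one at a time, in a fixed order. Each adds one position to the sketch, and these positions form $F(\mathbf u)\setminus F(W)$. Do the same for $\mathbf v\setminus\mathbf u$, starting again from $W$. Then $\Delta$ is the number of pairs $(x,y)\in(\mathbf u\setminus\mathbf v)\times(\mathbf v\setminus\mathbf u)$ that add the same position.

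Fix one pair $(x,y)$. By Lemma 10, its two tracks end in different buckets except with probability $12/M$. Condition on any $g,o_1,\dots,o_L$ for which they do. If either index adds a position in the first part of the sketch, the two positions differ. Otherwise the indices create distinct overflow keys, and Lemma 11 applies because $1025M<T/2$.

So $x$ and $y$ add the same position with probability at most $C/M\le1/B$, for a suitable absolute constant $C$. This proves (1). The last statement of the theorem follows from $\Pr[\Delta\ne0]\le\mathbb E\Delta$, with $B=r^2/\delta$.

It remains to count the random bits. The function $g$ uses $O(\log M+\log\log d)$ of them. By (2), the functions $o_i$ together use
$$\sum_{i=1}^LO(\log D_i+i+\log\log M_i)=O\big(\log M+(\log\log M)^2\big)=O(\log M).$$
For $h$ we truncate the values of a random polynomial of degree at most 7 over a binary field of size $O(M^2)$. This takes $O(\log M)$ bits. All graphs and fields have size polynomial in $B$ and $\log d$, which gives the running time. ∎

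The following corollary contains the corrected form of the theorem of Pratap et al. (2020). It covers more pairs at the same length, with exponentially fewer random bits.

**Corollary 12.** *Let $\psi\ge2$. There is a sketch of length $O(\psi\log\psi)$, using $O(\log\psi+\log\log d)$ random bits, that preserves with constant probability each $\psi$-sparse pair that has a well-spread union or is at distance at most $\sqrt{\psi\log\psi}$.*

**Proof** Suppose well-spread indices are at least $cd/\psi$ apart. Cut $[d]$ into $O(\psi)$ intervals of length at most $\lceil cd/\psi\rceil$, and record which intervals the vector meets. This deterministic map preserves every pair with a well-spread union. A fair coin chooses between it and RotorHash with $B=\psi\log\psi$, and the shorter sketch is padded with zeros. ∎

### 3.2. Improving the constant in the length

**ProbeHash.** Let $N=\psi+s$ with $s\ge1$. Each index has its own independent, uniformly random permutation of the cells $[N]$. The indices of $\mathbf u$ are processed in increasing order, and each occupies the first free cell in its permutation. The sketch is the set of occupied cells.

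This is uniform probing (Peterson, 1957) with a fixed insertion order. Berger et al. (2022, Section 2.1) use the same greedy rule to assign workers to tasks, and count the assignments on which two executions differ. We need a different quantity, namely how often the differences between two executions cancel.

**Proof of Theorem 4.** Run the algorithm on $\mathbf u$ and $\mathbf v$ together, through the indices $1,\dots,d$. Let $U$ and $V$ be the current sets of occupied cells.

If $\mathbf u\subseteq\mathbf v$, then $U\subseteq V$ throughout. Indeed, when an index adds a cell $z$ to $U$, all earlier cells in its permutation lie in $U\subseteq V$. So $z$ is either in $V$ already or is added to it now. Hence the map is conservative.

Now take any pair, and consider the moment before an index is processed. Let $a$ and $b$ count the processed indices of $\mathbf u\setminus\mathbf v$ and $\mathbf v\setminus\mathbf u$. Let $w$ count the unprocessed indices of $\mathbf u\cap\mathbf v$. The error on the processed parts is non-negative, so
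$$\alpha:=|U\setminus V|\le a,\qquad\beta:=|V\setminus U|\le b.$$
Each execution has at least $s+w$ free cells.

An index of $\mathbf u\setminus\mathbf v$ raises the error by one if it takes a cell of $V\setminus U$, and otherwise leaves it unchanged. The probability of an increase is at most $b/(s+w)$. For an index of $\mathbf v\setminus\mathbf u$, it is likewise at most $a/(s+w)$.

A common index raises the error by one if it adds a cell of $V\setminus U$ to $U$ and also a cell of $U\setminus V$ to $V$. In every other case $|U\cap V|$ grows by exactly one, and the error is unchanged. Let $n$ cells be free in both executions. By inclusion–exclusion, the probability of an increase is
$$1-\frac n{n+\alpha}-\frac n{n+\beta}+\frac n{n+\alpha+\beta}=\frac{\alpha\beta\,(2n+\alpha+\beta)}{(n+\alpha)(n+\beta)(n+\alpha+\beta)}\le\frac{2ab}{(s+w)^2}.$$

We charge these bounds to the pairs $(x,y)\in(\mathbf u\setminus\mathbf v)\times(\mathbf v\setminus\mathbf u)$. A pair is charged when its larger index is processed, and again at every later common index. If $m$ common indices come later, its total charge is
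$$\frac1{s+m}+\sum_{j=1}^m\frac2{(s+j)^2}\le\frac2s-\frac1{s+m}\le\frac2s-\frac1{s+\psi}.$$
This is at most $1/B$ if $s\ge2B$. If $s\ge B+\psi$, it equals $\frac{s+2\psi}{s(s+\psi)}\le\frac1{s-\psi}\le\frac1B$. So $s=\lceil B+\min(B,\psi)\rceil$ gives (1). ∎

### 3.3. Optimality of the length and the randomness

Let $F$ be as in Theorem 5, and put $S=N-\psi+k$. Consider the blocks
$$I_i=\{2(i-1)q+1,\dots,(2i-1)q\},\qquad i\in[\psi].$$
Every vector below has at most one index in each block and none elsewhere, so it meets the spacing condition. Fix a set $W$ with one index from each of $I_{k+1},\dots,I_\psi$. A *transversal* is a set $X=\{x_1,\dots,x_k\}$ with $x_i\in I_i$. The hypothesis for the pair $(W\cup X,W\cup X)$ gives $N\ge\psi$, so $S\ge1$.

For a fixed outcome of $F$, give $x\in I_1\cup\dots\cup I_k$ the *label* $\varphi(x)=z$ if
$$|F(W)|=\psi-k\quad\text{and}\quad F(W+x)=F(W)+z.$$
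If there is no such $z$, put $\varphi(x)=\bot$. At most $S$ labels other than $\bot$ occur. Say that $x_i$ is *retained* in $X$ if $\varphi(x_i)\ne\bot$ and $F(W+x_i)\subseteq F(W\cup X)$.

**Observation 13.** *(a) For fixed $X$ and $i$, the index $x_i$ is retained with probability at least $1-4\delta$.*

*(b) Let $X,Y$ be disjoint transversals. If an index retained in $X$ has the same label as an index retained in $Y$, then $F$ changes the Inner Product of $W\cup X$ and $W\cup Y$.*

For (a), it suffices that $F$ keeps the Inner Product of the four pairs $(W,W)$, $(W+x_i,W+x_i)$, $(W,W+x_i)$ and $(W+x_i,W\cup X)$. For (b), both sketches contain $F(W)$ and the common label, which makes $|W|+1$ positions.

**Proof of Theorem 5(a).** Put $\varepsilon=\sqrt\delta\le1/100$, and suppose that $S\le(1-50\varepsilon)k^2/\delta$. Let $X,Y$ be independent uniform transversals.

Let $\theta(F)$ be the expected fraction of indices of $X$ that are not retained. Then $\mathbb E\theta\le4\delta$, so $\theta\le4\varepsilon$ with probability at least $1-\varepsilon$. Fix such an $F$.

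For $z\ne\bot$, let $\nu_z$ be the expected number of indices of $X$ with label $z$. Let $\mu_z$ be the expected number of those that are also retained. Then
$$\sum_z\mu_z\ge(1-4\varepsilon)k,\qquad\sum_z(\nu_z-\mu_z)\le4\varepsilon k.$$
Let $Z$ be the set of occurring labels $z\neq\bot$ with $\nu_z\le2\mu_z$. The other labels have $\mu_z\le\nu_z-\mu_z$, so $\sum_{z\in Z}\mu_z\ge(1-8\varepsilon)k$. By Cauchy–Schwarz,
$$\sum_{z\in Z}\mu_z^2\ge\frac{(1-8\varepsilon)^2k^2}{S}\ge\frac{1-16\varepsilon}{1-50\varepsilon}\,\delta\ge(1+34\varepsilon)\delta=:\tau.$$

Choose $\rho\in(0,1]$ with $\rho^2\sum_{z\in Z}\mu_z^2=\tau$. Mark each of the $2k$ entries of $X$ and $Y$ independently with probability $\rho$. Let $H$ count the pairs $(i,j)$ such that $x_i$ and $y_j$ are marked and have the same label in $Z$. Let $H'\le H$ count those pairs in which both indices are also retained. Then $\mathbb EH'=\tau$, and
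$$\Lambda:=\mathbb EH=\sum_{z\in Z}(\rho\nu_z)^2\le4\tau.$$

Two distinct pairs $(i,j)$ either share no entry, and then their events are independent, or share exactly one entry. Therefore
$$\mathbb E[H(H-1)]\le\Lambda^2+2\sum_{z\in Z}(\rho\nu_z)^3\le\Lambda^2+2\Lambda^{3/2}\le16\tau^2+16\tau^{3/2}.$$
Bonferroni's inequality and $\tau\le1.34\varepsilon^2$ give
$$\Pr[H'\ge1]\ge\tau(1-8\tau-8\sqrt\tau)\ge(1-10\varepsilon)\tau.$$

The transversals intersect with probability at most $k/q\le\varepsilon\delta$. Average over $F$ and apply Observation 13(b). The Inner Product of $W\cup X$ and $W\cup Y$ changes with probability at least
$$\big[(1-\varepsilon)(1-10\varepsilon)(1+34\varepsilon)-\varepsilon\big]\delta\ge(1+22\varepsilon-374\varepsilon^2)\delta>\delta.$$
These vectors are at distance at most $2k$, so this contradicts the hypothesis. Hence $S>(1-50\varepsilon)k^2/\delta$. The claim follows from $N=\psi+S-k$ and $k\le\varepsilon k^2/\delta$. ∎

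**Proof of Theorem 5(b).** Let $R=2^\ell$ and $t=\lfloor\log(q/4k)/\log(S+1)\rfloor$. Call a seed *$i$-good* if, under that seed, the index $x_i$ of a uniform transversal is retained with probability at least $1-8\delta$. By Observation 13(a) and Markov's inequality, at least $R/2$ seeds are $i$-good.

For $i=1,\dots,k$ in turn, let $\Omega_i$ consist of $t$ unused $i$-good seeds, or of all of them if fewer remain. These sets are disjoint, and their union has at least $\min(kt,R/2)$ elements.

Independently for each $i$, choose $x_i\in I_i$ uniformly. Then choose $y_i$ uniformly among the indices of $I_i$ that have the same label as $x_i$ under every seed in $\Omega_i$. Each of $X$ and $Y$ is a uniform transversal.

These labels divide $I_i$ into at most $(S+1)^t$ classes, so
$$\Pr[x_i=y_i]\le(S+1)^t/q\le1/(4k).$$
Thus $X$ and $Y$ are disjoint with probability at least $3/4$. By Observation 13(b), each seed in $\Omega_i$ errs on $(W\cup X,W\cup Y)$ with probability at least $3/4-16\delta\ge1/2$.

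Some fixed pair is therefore mishandled by at least $\min(kt/2,R/4)$ seeds. The hypothesis allows at most $\delta R<R/4$ such seeds. Hence $\delta R\ge kt/2$. ∎

**Open Questions:** (i) When $\psi\gg k^2/\delta$, Theorems 4 and 5 leave a factor 2 in $N-\psi$. What is the correct constant? (ii) Can an explicit algorithm combine the length of ProbeHash with the randomness of RotorHash? (iii) Does $N-\psi=\Omega(k^2)$ hold for every fixed $\delta<1$? (iv) Our results are theoretical. How does ProbeHash perform on real datasets?
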